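# Topology Makes the Twisted Diffusion Sampler Converge at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Twisted Diffusion Sampler (TDS) conditions a diffusion model by evaluating a likelihood at a denoised estimate and correcting the result with $K$ weighted particles. On a Riemannian manifold, the estimate must lie on the manifold. We ask what this requirement costs. On tori and products of rotation groups, we show that topology forces the Bayes denoiser for Frobenius loss to have singularities. For generic smooth priors and likelihoods, these make the error of TDS of order $1/\log K$, even with an exact score. The rate holds from polynomially many to exponentially many particles in the number of steps $T$. We identify the leading error, which is deterministic and is given by a heat potential of the singular set. Clipping the guidance restores an error of $O(T/K)$.

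## 1 Introduction

Many scientific uses of diffusion models involve angles and rotations. For example, molecular conformations are described by torsion angles [4], and protein backbones by one rigid frame per residue [3]. The goal is often to sample such a model conditionally on an observation.

Wu et al. [1] introduced the Twisted Diffusion Sampler for conditional sampling. TDS is a sequential Monte Carlo (SMC) algorithm. It steers each particle along the gradient of the log-likelihood of its denoised estimate, then reweights and resamples. Wu et al. prove convergence as $K\to\infty$ when these gradients are bounded. They extend the method to Riemannian diffusion models [2] by assuming a manifold-valued denoiser. Later analyses of such samplers give upper and lower bounds that are polynomial in $1/K$ [5, 6, 7].

A manifold-valued denoiser faces a constraint that a Euclidean one does not. At zero noise, the best denoiser is the identity map. At infinite noise it ignores its input and returns the prior mean. But the identity map of a torus or rotation group cannot be continuously deformed to a constant, so the denoiser must be singular somewhere in between.

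The singular set has measure zero, and no particle ever lands on it. This paper shows that it nevertheless determines the convergence rate.

Our contributions are as follows. (i) We show that the Bayes denoiser of a generic prior is singular on a nonempty set of codimension two. (ii) We prove that the error of TDS is then generically of order $1/\log K$, and compute its leading term. Halving this term requires squaring the number of particles. (iii) We prove a logarithmic lower bound for trajectories that holds under every resampling rule. (iv) We show that accurate continuous denoisers must also be steep, and that two simple changes to TDS restore a polynomial rate.

## 2 Background: Rotational diffusion models and twisted sampling

**Rotations.** Let $M=G_1\times\dots\times G_N$, where each $G_j$ is $SO(2)$ or $SO(3)$, with distance given by rotation angle. We assume $d=\dim M\ge2$. Each coordinate $x_j$ is represented by a unit vector $u_j$, defined up to sign: the half-angle vector in $\mathbb R^2$, or the quaternion in $\mathbb R^4$. In both cases
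$$\|x_j-x_j'\|_F^2=8\big(1-\langle u_j,u_j'\rangle^2\big).$$
We identify tangent spaces with $\mathbb R^d$ by left translation.

**Diffusion models.** The prior $q$ is a smooth positive density on $M$. Let $X_s$ be Brownian motion with generator $\frac12\Delta$ and $X_0\sim q$. Write $q_s(x\mid y)$ for its transition density, $q_s(x)$ for its marginal, and $b(x,s)=\nabla\log q_s(x)$ for the score.

Fix a horizon $S$ and put $h=S/T$. The unconditional model $P$ draws $x^T\sim q_S$ and, for $t=T,\dots,1$, sets
$$x^{t-1}=x^t\exp V_t,\qquad V_t=h\,b(z_t)+\sqrt h\,\xi_t,\qquad z_t=(x^t,th),$$
with independent standard Gaussian vectors $\xi_t$.

The likelihood $L$ is smooth and positive. The target is the trajectory law $\Pi\propto L(x^0)P$, and $\pi_T$ is its $x^0$ marginal. We measure error against $\pi_T$, so it includes no discretization error. We also write $\pi\propto Lq$.

**The Bayes denoiser.** Define
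$$A_j(x,s)=\mathbb E\big[u_j(X_0)u_j(X_0)^\top\mid X_s=x\big],\qquad \bar A_j=\mathbb E_q[u_ju_j^\top].$$
The $M$-valued estimate $\hat x(x,s)$ of least expected squared Frobenius error has as its $j$th coordinate the top eigenvector of $A_j(x,s)$; see [12]. Equivalently, it projects the posterior mean rotation matrix onto $G_j$.

**Twisted Diffusion Sampler.** The twisting function is $\psi=L\circ\hat x$, and the guidance is $g=\nabla_x\log\psi$. TDS draws $K$ particles from $q_S$ with weights $\psi(z_T)$. For $t=T,\dots,1$ it performs three steps:

- *resample* the particles multinomially;
- *propose* $V_t\sim\mathcal N\big(h(b+g)(z_t),hI\big)$ and set $x^{t-1}=x^t\exp V_t$;
- *weight* by $w^{t-1}=\rho_t\,\psi(z_{t-1})/\psi(z_t)$.

Here $\rho_t$ is the model density of the step divided by its proposal density. One may use the densities of $V_t$ (*tangent* weights) or the exact densities of $x^{t-1}$ on $M$ (*wrapped* weights). Our results hold for both.

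The output is the normalized weighted empirical measure $\mathbb P_K$ of the final particles. A sample drawn from it has law $\mathbb E\mathbb P_K$.

## 3 Singular denoisers: The convergence rate of TDS on rotations

We first locate the singularities, then quantify their effect, and lastly consider how to avoid it. The appendix contains all proofs. Positive constants $c,C$ may depend on $M,q,L,S$, but not on $K$ or $T$.

### 3.1 Topology forces singularities

Let $\mathrm{gap}_j$ be the difference between the two largest eigenvalues of $A_j$. The denoiser is smooth off the *singular set*
$$\Sigma=\bigcup_j\Sigma_j,\qquad \Sigma_j=\{(x,s):\mathrm{gap}_j(x,s)=0\}.$$
We call $q$ *regular* if each $\bar A_j$ has a simple top eigenvalue and the eigenvalue crossings are transverse. Appendix A gives the complete conditions.

**Theorem 1.** *If $\bar A_j$ has a simple top eigenvalue, then $\Sigma_j$ is nonempty. The regular priors contain a dense $G_\delta$ subset of the smooth positive densities, and for them each $\Sigma_j$ has codimension two.*

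For a regular prior, $\Sigma$ is a compact subset of $M\times(0,\infty)$. We take $S$ large enough that $\Sigma\subset M\times(0,S)$. Each time slice of $\Sigma$ has volume zero, so TDS is almost surely well defined.

### 3.2 The error of TDS

At a typical point of $\Sigma$, a whole circle of estimates is optimal. The denoiser runs around this circle as its input runs around $\Sigma$. At distance $r$ from $\Sigma$, the guidance is therefore of order $1/r$. Lemma 1 shows that the weak limit
$$\mu=\lim_{v\to\infty}\ \tfrac12v^2\,\mathbf 1\{|g|>v\}\,dx\,ds \tag{1}$$
exists, and computes it. It is a finite measure on $\Sigma$, and it vanishes only if $L$ is constant on almost every one of these circles. Its heat potential is
$$U(y)=\int q_s(x\mid y)\,\mu(dx,ds).$$

**Theorem 2.** *Let $q$ be regular. In (a), (b) and (d), let $T\to\infty$ with $T^2\le K=e^{o(T)}$.*

*(a) Uniformly over measurable $|\varphi|\le1$, we have $\mathbb E|\mathbb P_K\varphi-\pi_T\varphi|\le C/\log K$.*

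*(b) If also $\log K/\log T\to\infty$, then for every continuous $\varphi$,*
$$\log K\,\big(\mathbb P_K\varphi-\pi_T\varphi\big)\longrightarrow-\operatorname{Cov}_\pi(\varphi,U)\qquad\text{in }L^1.$$

*(c) The potential $U$ is nonconstant for an open dense set of $\log L\in C^\infty(M)$. For each such $L$ there is a constant $a$ such that, whenever $T\ge2$ and $T^a\le K\le e^{T/a}$,*
$$\frac c{\log K}\le \operatorname{TV}(\mathbb E\mathbb P_K,\pi_T)\le\frac C{\log K}. \tag{2}$$

*(d) Suppose that $L$ depends only on $x_j$, that $\mu\ne0$, and that $\lambda_{\max}(\bar A_j)>\frac12$. Then (2) holds throughout $T^2\le K=e^{o(T)}$. If $G_j=SO(2)$, this covers every nonconstant likelihood of $x_j$.*

By (b), TDS samples to first order from the tilted law $\pi_T\,e^{-U/\log K}$. The limit is deterministic, so independent runs agree with each other more closely than they agree with the target.

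**The mechanism.** Consider the set
$$\mathcal T=\{(x,s):h|g(x,s)|^2>2\log K\},$$
which we call the *trap*. Inside it, the proposal is displaced by more than $\sqrt{2\log K}$ standard deviations. Even $K$ attempts are then unlikely to produce a step that is typical under the target.

We prove that TDS samples the target conditioned on avoiding the trap, up to an error $o(1/\log K)$. The trap has radius of order $\sqrt{h/\log K}$ around a set of codimension two. Its volume, summed over $S/h$ steps, is of order $1/\log K$. The step size cancels.

The same mechanism applies to small $K$, to systematic or adaptive resampling, and to importance sampling without resampling.

**Theorem 3.** *Let $q$ be regular and $\mu\neq0$. Let $T\to\infty$ with $1\le K=e^{o(T)}$. Run $K$ particles with the TDS proposal and any resampling rule, and return the ancestral trajectory of one final particle, chosen by any rule. Its law is at total variation distance at least $c/\log(KT)$ from $\Pi$.*

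These results are consistent with the convergence theorem of [1]. When $\mu\ne0$, its assumption of bounded gradients fails on every sufficiently fine grid.

### 3.3 Continuous denoisers, and two repairs

A neural denoiser may be continuous in $(x,s)$ and equal to the identity at $s=0$. It is then homotopic to the identity at every noise level, and can be accurate only by being steep.

**Proposition 1.** *Let $q$ be regular and $L=\exp(\beta\langle u_1,u^*\rangle^2)$, where $\beta>0$ and $u^*$ is not orthogonal to the top eigenvector of $\bar A_1$. Let $s$ be sufficiently large and $\varepsilon>0$ sufficiently small. If a $C^1$ map $D:M\to M$ is homotopic to the identity and has excess Frobenius risk at most $\varepsilon$ at noise level $s$, then $f=\log L\circ D$ satisfies*
$$\int_M|\nabla f|\,\mathbf 1\{|\nabla f|\ge c/\varepsilon\}\,dx\ge c.$$

The sampler itself is easily repaired.

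**Proposition 2.** *Run TDS with any twisting function such that $c\le\psi\le C$ and $\psi(\cdot,0)=L$. Replace $g$ in the proposal by any $\tilde g$ with $h|\tilde g|^2\le1$, and compute $\rho_t$ accordingly. Then $\operatorname{TV}(\mathbb E\mathbb P_K,\pi_T)\le CT/K$ for all $K,T$.*

One choice is to keep $\psi$ and clip the guidance, $\tilde g=g/\max(1,\sqrt h|g|)$, as in truncated Langevin proposals [18]. Another is to skip the projection and set $\psi=\bar L(A_1,\dots,A_N)$, where $\bar L$ is a smooth positive extension of $L$ to symmetric matrices. The guidance is then bounded, so the proposition applies for large $T$. In the setting of Theorem 2(d) with $K=T^2$, either change reduces the error from order $1/\log T$ to $O(1/T)$.

## 4 Related work

**SMC guarantees for diffusion models.** Strasman et al. [5] obtain a $K^{-1/2}$ particle error on $\mathbb R^d$ with bounded potentials, and Li et al. [6] obtain this rate for twisted Schrödinger bridges. The closest lower bound we know is that of Zhu et al. [7], who give a Brownian example in which multinomial resampling has error $\Theta(T/K)$. That error is negligible once $K$ is a large power of $T$. Ours persists to exponentially large $K$ and holds for generic problems. Porteous et al. [8] analyze the bias and instability of guidance without particle correction.

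**Unbounded weights.** Polynomial rates for importance sampling are available under moment conditions [10, 11]. Chatterjee and Diaconis [9] established the principle that $K$ samples miss the part of a target where the density ratio greatly exceeds $K$. Our Lemma 5 applies this principle to single steps of an interacting particle system.

**Topology and denoising.** The codimension of eigenvalue crossings goes back to von Neumann and Wigner [13]. The existence argument in Theorem 1 is a form of the sign-change argument of Longuet-Higgins [14]. Topological obstructions to continuous rotation representations appear in [15]. For diffusion models, Marta and Causin [16] use topology to constrain zeros of the score. Jaffe et al. [17] study manifold-valued Bayes denoisers at low noise. We know of no earlier link between denoiser singularities and particle convergence rates.

## 5 Discussion

Requiring the denoised estimate to be a rotation can change the convergence rate of TDS from polynomial to logarithmic. This happens with smooth priors, smooth likelihoods and exact training. Clipping removes the effect at negligible cost.

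Our rates concern the Frobenius Bayes denoiser. For continuous learned denoisers we prove only Proposition 1, and denoisers defined by geodesic loss or score matching may behave differently. Rotation-invariant priors have no unique mean and are not regular. We therefore make no claim about the protein experiments of [1]. We also have not tracked how the constants depend on dimension.

# Appendix

## A Regular priors and proof of Theorem 1

The matrices $A_j$ are smooth for $s\ge0$ and real analytic for $s>0$. They equal $u_ju_j^\top$ at $s=0$ and tend uniformly to $\bar A_j$ as $s\to\infty$.

Let $W_n$ be the manifold of symmetric matrices whose top eigenvalue has multiplicity exactly $n\ge2$. Its normal space consists of the traceless symmetric matrices supported on the top eigenspace. Its codimension is therefore $D_n=n(n+1)/2-1$.

Near a point where $A_j\in W_n$, choose a smooth orthonormal frame for the span of the top $n$ eigenvectors. Let $B$ be the traceless part of $A_j$ in this frame. Transversality of $A_j$ to $W_n$ means that $B$ is a submersion at that point.

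A prior is *regular* if the following hold.

- **(R1)** Each $\bar A_j$ has a simple top eigenvalue.
- **(R2)** Each $A_j$, as a function of $(x,s)$, is transverse to each $W_n$. In particular, $\Sigma_j^\circ=A_j^{-1}(W_2)$ is a manifold of dimension $d-1$.
- **(R3)** Almost every point of each $\Sigma_j^\circ$ is *ordinary*: it lies in no other $\Sigma_i$, and the spatial derivative $\nabla_xB$ has rank two there.

The ordinary points form a relatively open subset of $\Sigma$.

**Existence.** If $\Sigma_j$ were empty, $\hat x_j$ would be continuous on $M\times[0,\infty]$. It would be a homotopy from the projection $M\to G_j$ to a constant. This is impossible because $G_j$ has a noncontractible loop.

Under (R2), $B$ is an open map near each point of $\Sigma_j$, so $\Sigma_j^\circ$ is also nonempty. Under (R3), each $\Sigma_j$ therefore has ordinary points.

**Genericity.** Condition (R1) is open and dense, since perturbations of $q$ move $\bar A_j$ in every traceless direction.

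For the other conditions we use parametric transversality [19, Ch. 3] in the following form. Let $F_q$ be a smooth map into a Euclidean space, depending linearly and continuously on $q$, and let $W$ be a submanifold. Suppose that whenever $F_q(z)\in W$, no nonzero normal vector is orthogonal to $F_f(z)$ for every $f$ with $\int f=0$. Then $F_q$ is transverse to $W$ for a residual set of $q$. Indeed, on compact pieces of the domain and of $W$, transversality is open, and finitely many perturbations $f$ suffice to apply the finite-dimensional theorem.

We apply this to $q_sA_j$, which is linear in $q$. The factor $q_s$ is harmless because $W_n$ is a cone. Pairing with a normal matrix $Y$ gives the functional
$$f\mapsto\int q_s(x\mid y)\,u_j(y)^\top Yu_j(y)\,f(y)\,dy.$$
It vanishes at $f=q$, so the restriction $\int f=0$ loses nothing. We make three applications.

1. The kernel of this functional is not identically zero when $Y\ne0$. This gives (R2).
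2. For $i\neq j$, an identity $u_i^\top Yu_i=u_j^\top Y'u_j$ makes both sides constant, so the traceless matrices $Y,Y'$ vanish. Generically, then, $\Sigma_i\cap\Sigma_j^\circ$ has dimension at most $d-3$.
3. Let $x\ne x'$, and suppose $q_s(x\mid\cdot)\,u_j^\top Yu_j=q_s(x'\mid\cdot)\,u_j^\top Y'u_j$ for normals $Y,Y'$ to $W_2$, not both zero. Then both are nonzero. Each quadratic form is a product of two independent linear forms, and their zero sets agree, so they are proportional. Hence $q_s(x\mid\cdot)=q_s(x'\mid\cdot)$, contradicting injectivity of the heat semigroup. Generically, then, the triples $(x,x',s)$ with $x\neq x'$ and $(x,s),(x',s)\in\Sigma_j^\circ$ form a manifold of dimension $2d-3$.

The rank of $\nabla_xB$ drops exactly at the critical points of the function $s$ on $\Sigma_j^\circ$. If these had positive measure, analyticity would make $s$ constant on a component. Pairs of points in that component would give a family of triples of dimension $2d-2$, contradicting item 3. With item 2, this proves (R3). ∎

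## B The set where the guidance is large

Near an ordinary point of $\Sigma_j$, let $e_1,e_2$ be the frame and write
$$B=\begin{pmatrix}B_1&B_2\\B_2&-B_1\end{pmatrix},\qquad (B_1,B_2)=r(\cos\theta,\sin\theta).$$
The top eigenvector of $A_j$ is $\cos(\theta/2)e_1+\sin(\theta/2)e_2$. Let $\Lambda(z,\theta)$ be $\log L$ at the point with this $j$th coordinate and with other coordinates $\hat x_i(z)$. Define
$$\kappa(z,\theta)=|\partial_\theta\Lambda|\;\big|\cos\theta\,\nabla_xB_2-\sin\theta\,\nabla_xB_1\big|,\qquad J=|dB_1\wedge dB_2|,$$
where the differentials in $J$ are taken in $(x,s)$. Let $\sigma$ be surface measure on the ordinary points.

**Lemma 1.** *The limit (1) exists and equals*
$$\mu(dz)=\frac1{4J(z)}\int_0^{2\pi}\kappa(z,\theta)^2\,d\theta\ \sigma(dz). \tag{3}$$
*Its mass is at most $C\|\nabla\log L\|_\infty^2$, with $C$ independent of $L$. The grid measures*
$$\tfrac12hv^2\sum_{t=1}^T\mathbf 1\{|g(x,th)|>v\}\,dx\,\delta_{th}(ds)$$
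*have mass at most $C(1+h^2v^2)$, and converge weakly to $\mu$ when $v\to\infty$ and $hv\to0$.*

*Proof.* Put $\mathrm{gap}=\min_j\mathrm{gap}_j$, a Lipschitz function. Differentiating the spectral projections gives
$$|g|\le C\|\nabla\log L\|_\infty/\mathrm{gap},\qquad|\partial_sg|\le C/\mathrm{gap}^2. \tag{4}$$

*Volume bound.* Near a point of multiplicity $n$, the independent entries of $B$ are part of a coordinate system, by (R2). Under Lebesgue measure on $B$, the eigenvalues have density proportional to $\prod_{i<k}|\lambda_i-\lambda_k|$. In such a chart, therefore,
$$\operatorname{vol}\{|B|<\eta,\ \mathrm{gap}_j\le r\}\le Cr^2\eta^{D_n-2}.$$
By compactness, $\operatorname{vol}\{\mathrm{gap}\le r\}\le Cr^2$. With (4), this gives the mass bound for (1).

Consider a weak limit point of $r^{-2}\mathbf 1\{\mathrm{gap}_j\le r\}\,dx\,ds$ as $r\to0$. Letting $\eta\to0$ above shows that it gives no mass to points of multiplicity $n\ge3$. In charts with $n=2$, it is absolutely continuous with respect to surface measure. By (R3), it is carried by the ordinary points. By (4), so is every limit point of (1).

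*Local limit.* Near an ordinary point, use coordinates $(z,r,\theta)$ with $z\in\Sigma$. The chain rule gives
$$g=\partial_\theta\Lambda\,\nabla_x\theta+O(1),\qquad\text{so}\qquad|g|=\kappa(z,\theta)/r+O(1).$$
The section of $\{|g|>v\}$ in the $(B_1,B_2)$ plane thus has area $v^{-2}\big(\frac12\int\kappa^2d\theta+o(1)\big)$. The coarea formula gives (3).

*The grid.* Let $\bar s$ be $s$ rounded up to the grid. If $|g(x,\bar s)|>v$, then $\mathrm{gap}(x,s)\le C(1/v+h)$. This proves the mass bound.

For convergence, fix $\eta>0$. The set $\{\mathrm{gap}<\eta/v\}$ has volume at most $C\eta^2/v^2$. Outside it, (4) and $hv\to0$ give
$$|g(x,\bar s)-g(x,s)|\le Chv^2/\eta^2=o(v).$$
By (1), the sets $\{|g(x,\bar s)|>v\}$ and $\{|g(x,s)|>v\}$ then differ by a set of volume at most $(C\eta^2+o(1))/v^2$. Let $\eta\to0$. ∎

## C Visits to the trap

In Appendices C and D we write $\ell=\log K$ and let $T\to\infty$ with $T^2\le K=e^{o(T)}$. The trap is thinner than one step of the chain, so we need uniform convergence of densities.

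**Lemma 2.** *The density $p_t$ of $x^t$ under $P$ satisfies $\max_t\|p_t-q_{th}\|_\infty\to0$. For continuous $F$, uniformly in $x$ and $t$,*
$$E_P[F(x^0)\mid x^t=x]-\mathbb E[F(X_0)\mid X_{th}=x]\to0.$$

*Proof.* A Gaussian change of measure and invariance of volume give $p_{t-1}=Q_tp_t$, where
$$Q_tf(y)=\mathbb E\Big[f(x)\,e^{\sqrt h\langle b(x,th),\xi\rangle-h|b(x,th)|^2/2}\Big],\qquad x=y\exp(-\sqrt h\,\xi).$$
Since $b(x,th)=b(y,th)+O(\sqrt h|\xi|)$, we have $Q_t1\le1+Ch$. For smooth $f$, Taylor expansion gives
$$Q_tf=f+h\big(\tfrac12\Delta f-\operatorname{div}(fb)\big)+O(h^{3/2}).$$
Hence $Q_tq_{th}=q_{(t-1)h}+O(h^{3/2})$. As $Q_t$ is positive, these errors accumulate to $O(\sqrt h)$.

For smooth $F$, the function $f(x,s)=\mathbb E[F(X_0)\mid X_s=x]$ is smooth and solves $\partial_sf=\frac12\Delta f+\langle b,\nabla f\rangle$. Thus $E_P[f(z_{t-1})\mid z_t]=f(z_t)+O(h^{3/2})$. Sum over steps, and extend to continuous $F$ by approximation. ∎

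Define
$$n(v)=\sum_{t=1}^TP(|g(z_t)|>v),\qquad m_T=\sum_{t=1}^TP(z_t\in\cdot\cap\mathcal T),\qquad m=q_s(x)\,\mu.$$
Lemmas 1 and 2 give
$$n(v)\le C\Big(\frac1{hv^2}+h\Big),\qquad \ell\,m_T\to m\ \text{ weakly}. \tag{5}$$
They also show that $\ell\,n(v)$ tends to the mass of $m$ whenever $v\sim\sqrt{2\ell/h}$.

**Lemma 3.** *For tangent or wrapped weights, $\sum_tP(\rho_t>e^2)\le C$. If $\log\lambda\sim\ell$, then*
$$\sum_tP\big(\{\rho_t>\lambda\}\,\triangle\,\{z_t\in\mathcal T\}\big)=o(1/\ell).$$

*Proof.* Under $P$, tangent weights satisfy
$$\log\rho_t=\tfrac12h|g(z_t)|^2+\sqrt h\,|g(z_t)|\,\zeta,$$
where $\zeta$ is standard normal and independent of $z_t$. For $\lambda\ge e$, it follows that $\rho_t>\lambda$ exactly when
$$|g(z_t)|>v(\zeta):=\big(\sqrt{2\log\lambda+\zeta^2}-\zeta\big)/\sqrt h.$$
By (5), $n(v(\zeta))\le C(1+\zeta^2)/\log\lambda+Ch$. Taking $\lambda=e$ proves the first claim, even with threshold $e$.

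The sum in the second claim equals $\mathbb E\,|n(v(\zeta))-n(\sqrt{2\ell/h})|$. For each fixed $\zeta$, the difference is $o(1/\ell)$. Dominated convergence proves the claim.

For wrapped weights $\bar\rho_t$, exclude the steps where $h|g|>\frac12$, where $|V_t|>1$, or where an $SO(3)$ component of $V_t$ has norm below $h^2$. By (5) and Gaussian estimates, their expected number is $O(h)=o(1/\ell)$.

On the remaining steps, the density on each factor is a sum over preimages $V'$ of the step under $\exp$. Let $V$ be the sampled component. For either density, a term with $V'\ne V$ has Gaussian factor at most $e^{-c|V'|^2/h}$ relative to that of $V$. Its relative Jacobian factor is $1$ on $SO(2)$ and $|V'|^2/|V|^2$ on $SO(3)$. Hence $\bar\rho_t/\rho_t\to1$ uniformly on these steps. Both claims follow from the tangent case with thresholds changed by a factor $e$. ∎

Let $H$ be the event that the chain visits $\mathcal T$. Let $\nu_T$ be the law of the first point visited, a measure of mass $P(H)$.

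**Lemma 4.** *We have $P(H)\le C/\ell$. If $\mu\ne0$, then $P(H)\ge c/\ell$. If $\ell/\log T\to\infty$, then $\ell\,\nu_T\to m$ weakly.*

*Proof.* The upper bound follows from $\nu_T\le m_T$. For the rest, let $\mathcal C$ be a compact set meeting $\Sigma$ only at ordinary points. We claim that, from any starting point, the expected number of later visits to $\mathcal C\cap\mathcal T$ is at most $C_{\mathcal C}\log T/\ell$.

Given the claim, the Markov property at the first such visit yields
$$P(H)\ge\frac{m_T(\mathcal C)}{1+C_{\mathcal C}\log T/\ell}.$$
We can choose $\mathcal C$ so that its interior carries all but an arbitrarily small part of $m$. Since $\ell\ge2\log T$, the lower bound follows. If $\ell/\log T\to\infty$, the positive measure $\ell(m_T-\nu_T)$ has vanishing mass, which gives the convergence.

We prove the claim with a Lyapunov function. Near $\mathcal C\cap\Sigma$, the time slices $\Sigma(s)$ are smoothly varying submanifolds of codimension two. On a small neighborhood $O$ of $\mathcal C\cap\Sigma$, the function $\omega(x,s)=\operatorname{dist}(x,\Sigma(s))^2$ is smooth, and
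$$|\nabla\omega|^2=4\omega,\qquad\Delta\omega=4+O(\sqrt\omega),\qquad \mathrm{gap}\ge c\sqrt\omega.$$
Take smooth cutoffs $\chi,\tilde\chi$ compactly supported in $O$, with $\chi=1$ near $\mathcal C\cap\Sigma$ and $\tilde\chi=1$ near the support of $\chi$.

Let $R=(\omega+C_1h)^{1/2}$ with $C_1\ge1$. Until $C_1$ is chosen, all constants are independent of it, provided $C_1h\le1$. Space-time derivatives of order $1\le k\le4$ of $R$ and $\log R$ are $O(R^{1-k})$ and $O(R^{-k})$ respectively. Moreover,
$$\tfrac12\Delta\log R=C_1h/R^4+O(1/R),\qquad\Delta R\ge1/R-C.$$

Write $\mathcal D\Phi(z_t)=E_P[\Phi(z_{t-1})\mid z_t]-\Phi(z_t)$. We expand in $(V_t,h)$ with a fourth-order remainder. The main term is $h(\frac12\Delta+\langle b,\nabla\rangle-\partial_s)\Phi$. The other terms carry a factor $h^2$, since the third and fourth moments of $V_t$ are $O(h^2)$.

Steps longer than a small constant have probability at most $e^{-c/h}$ and may be discarded. Along other steps, $1/R$ grows by a factor at most $C(1+|\xi_t|)$, and the cutoffs change by at most $CR(1+|\xi_t|)$. The errors for $\chi\log R$ and $\tilde\chi R$ are therefore at most
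$$Ch^2(\chi R^{-4}+\tilde\chi R^{-3})\qquad\text{and}\qquad Ch^2(\tilde\chi R^{-3}+R^{-2}).$$
Using $R^2\ge C_1h$, we obtain
$$\begin{aligned}
\mathcal D(\chi\log R)&\ge(C_1-C)\,h^2\chi/R^4-Ch\tilde\chi/R-Ch,\\
\mathcal D(\tilde\chi R)&\ge(\tfrac12-C/C_1)\,h\tilde\chi/R-Ch.
\end{aligned}$$
Choose $C_1$ and then $C_2$ large. The function $\Phi=\chi\log R+C_2\tilde\chi R$ satisfies $\mathcal D\Phi\ge h^2\chi/R^4-Ch$ and $|\Phi|\le C\log T$. Summing from any starting point gives
$$E_P\sum_t h^2(\chi/R^4)(z_t)\le C\log T. \tag{6}$$

Finally, by (4), $\mathcal C\cap\mathcal T$ lies in a tube $\{\omega\le Ch/\ell\}$ for large $T$. A short step has density at most $Ch^{-d/2}e^{-c\,\mathrm{dist}^2/h}$. Integrating over the tube gives
$$P(z_{t-1}\in\mathcal C\cap\mathcal T\mid z_t)\le\frac C\ell\,\chi\, e^{-c\omega/h}+e^{-c/h}\le\frac C\ell\,\frac{h^2\chi}{R^4}+e^{-c/h}.$$
With (6), this proves the claim. ∎

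## D TDS samples the target conditioned on avoiding the trap

With tangent weights, we let trajectories also record their increments $V_t$. For a bounded trajectory function $F$, define
$$F_t=\frac{E_P[L(x^0)F\mid\text{trajectory down to }x^t]}{\psi(z_t)}.$$
Let $F_{t,k}$ be its value on particle $k$. Put $\Gamma_{T+1}=1$, $Z_{T+1}(F)=E_P[LF]$, and
$$\Gamma_t=\frac{\Gamma_{t+1}}K\sum_kw_k^t,\qquad Z_t(F)=\frac{\Gamma_{t+1}}K\sum_kw_k^tF_{t,k}.$$

Given the past, the new particles are independent and identically distributed. Given its ancestor, a particle has $\mathbb E[w^{t-1}F_{t-1}]=F_t$. Hence $Z_t(F)$ is a martingale as $t$ decreases; this is the standard martingale of SMC.

We have $\mathbb P_K\varphi=Z_0(\varphi)/Z_0(1)$ and $c\Gamma_t\le Z_t(1)\le C\Gamma_t$. Applying the martingale property to $F=\phi(\rho_t)\ge0$ also gives
$$\mathbb E\big[\Gamma_t\,\rho_{t,1}\,\phi(\rho_{t,1})\big]\le C\,E_P[\phi(\rho_t)], \tag{7}$$
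where $\rho_{t,1}$ is the ratio for the first particle.

**Lemma 5.** *Uniformly over $|\varphi|\le1$,*
$$\mathbb E\,\big|\mathbb P_K\varphi-\Pi(\varphi\mid H^c)\big|=o(1/\ell).$$

*Proof.* Let $\lambda_-=K\ell^{-8}$, $\lambda_+=K\ell^2$, and $\mathcal G_\pm=\{\max_t\rho_t\le\lambda_\pm\}$. By Lemma 3, both events differ from $H^c$ by $P$-probability $o(1/\ell)$. We show that (i) small ratios are averaged accurately, (ii) large ratios do not occur, and (iii) the remaining ratios contribute little.

*(i)* Doob's inequality gives $\Pr(\max_t\Gamma_t>\ell^2)\le C\ell^{-2}$. Take $F=\varphi\mathbf 1_{\mathcal G_-}$, and stop $Z_t(F)$ when $\Gamma_t$ first exceeds $\ell^2$.

Since $F_{t-1}=0$ when $\rho_t>\lambda_-$, the conditional variance of the increment $Z_{t-1}(F)-Z_t(F)$ is at most
$$C\,\Gamma_t^2K^{-1}\,\mathbb E\big[\rho_{t,1}^2\mathbf 1\{\rho_{t,1}\le\lambda_-\}\mid\text{past}\big].$$
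By (7) and Lemma 3, the total variance of the stopped martingale is at most
$$\frac{C\ell^2}K\Big(1+\sum_tE_P[\rho_t;\rho_t\le\lambda_-]\Big)\le\frac{C\ell^2(T+\lambda_-)}K\le C\ell^{-6}.$$
By Doob's inequality again, with probability $1-O(\ell^{-2})$,
$$\max_t\big|Z_t(F)-E_P[LF]\big|\le\ell^{-2}.$$
Apply this also with $\varphi=1$. Since $P(\mathcal G_-)\to1$, we obtain $\min_t\Gamma_t\ge c$ with probability $1-O(\ell^{-2})$.

*(ii)* By a union bound and (7), the probability that some particle has $\rho_t>\lambda_+$ at a step where $\Gamma_t\ge c$ is at most
$$\frac{CK}{\lambda_+}\sum_tP(\rho_t>\lambda_+)\le C\ell^{-2}.$$

*(iii)* The nonnegative variable $Y=Z_0(\mathbf 1_{\mathcal G_+\setminus\mathcal G_-})$ has mean at most $CP(\mathcal G_+\setminus\mathcal G_-)=o(1/\ell)$.

Outside an event of probability $O(\ell^{-2})$, we conclude that
$$\big|Z_0(\varphi)-E_P[L\varphi;\mathcal G_-]\big|\le\ell^{-2}+Y,$$
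and likewise for $\varphi=1$. Since $|Z_0(\varphi)|\le Z_0(1)$ and $E_P[L;\mathcal G_-]\ge c$, taking ratios gives
$$|\mathbb P_K\varphi-\Pi(\varphi\mid\mathcal G_-)|\le C(\ell^{-2}+Y).$$
On the exceptional event the error is at most $2$. Take expectations and replace $\mathcal G_-$ by $H^c$. ∎

## E Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We start from the identity
$$\Pi(\varphi\mid H^c)-\pi_T\varphi=-\frac{E_P[L(\varphi-\pi_T\varphi);H]}{E_P[L;H^c]}.$$
Part (a) follows from Lemmas 4 and 5.

For continuous $\varphi$, define
$$\Theta(x,s)=\frac{\mathbb E\big[L(X_0)(\varphi(X_0)-\pi\varphi)\mid X_s=x\big]}{\mathbb E_qL}.$$
The Markov property at the first visit to the trap, together with Lemmas 2, 4 and 5, gives
$$\mathbb P_K\varphi-\pi_T\varphi=-\int\Theta\,d\nu_T+o_{L^1}(1/\ell). \tag{8}$$

*(b)* By Lemma 4, $\ell\int\Theta\,d\nu_T\to\int\Theta\,dm$. By Bayes' rule,
$$\int\Theta\,dm=\iint q_s(x\mid y)\,(\varphi(y)-\pi\varphi)\,\pi(dy)\,\mu(dx,ds)=\operatorname{Cov}_\pi(\varphi,U).$$

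*(c)* Write $U_f$ and $m_f$ to show the dependence on $f=\log L$. Fix an ordinary point $z\in\Sigma_j$. Let $e$ be the top eigenvector of $\bar A_j$, and choose a unit vector $e'\perp e$ in the top eigenplane of $A_j(z)$. Set
$$\phi=\langle u_j,e'\rangle^2-\langle u_j,e\rangle^2.$$
By (R1), $\mathbb E_q\phi=-2\eta$ for some $\eta>0$. By Lemma 1,
$$\mathcal Q(f):=\operatorname{Cov}_q(\phi,U_f)=\int\big(e'^\top A_je'-e^\top A_je+2\eta\big)\,dm_f$$
is a continuous quadratic form on $C^\infty(M)$.

Choose $f_0$ depending only on $x_j$, supported in $\{\langle u_j,e'\rangle^2\ge1-\eta\}$, and nonconstant on the circle of optimal estimates at $z$. By (3), $m_{f_0}$ is nonzero. It is carried by points where $A_j$ has a top eigenvector $u$ with $\langle u,e'\rangle^2\ge1-\eta$. At these points,
$$e'^\top A_je'\ge(1-\eta)\lambda_{\max}(A_j)\ge e^\top A_je-\eta.$$
Thus $\mathcal Q(f_0)>0$. For any $f$, the polynomial $\varepsilon\mapsto\mathcal Q(f+\varepsilon f_0)$ is then nonzero. So the open set $\{\mathcal Q\ne0\}$ is dense, and $U_f$ is nonconstant on it.

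For such $L$, apply (a), and apply (b) with $\varphi=U$. This gives fixed constants for which (2) eventually holds along every sequence with $\log K/\log T\to\infty$ and $\log K/T\to0$. If no exponent $a$ worked, counterexamples for $a=1,2,\dots$ would form such a sequence, a contradiction.

*(d)* Let $e$ be as above and take $\varphi=(\langle u_j,e\rangle^2-\frac12)/L$. Then $\pi\varphi>0$.

On $\Sigma_j$, the positive semidefinite matrix $A_j$ has trace one and a repeated top eigenvalue. Hence $e^\top A_je\le\frac12$ there, so $\Theta\le-c$ on a neighborhood of $\Sigma_j$.

Since $L$ depends only on $x_j$, we have $|g|\le C/\mathrm{gap}_j$, and the trap eventually lies in this neighborhood. Now (8) and Lemma 4 give $\mathbb E\mathbb P_K\varphi-\pi_T\varphi\ge c/\ell$.

If $G_j=SO(2)$, then (R1) implies $\lambda_{\max}(\bar A_j)>\frac12$. The circle of optimal estimates is all of $G_j$, so (3) gives $\mu\neq0$ for every nonconstant $L$. ∎

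**Proof of Theorem 3.** Apply Lemmas 3 and 4 with $K'=KT^3$ in place of $K$, using the wrapped ratios. The event $\{\max_t\bar\rho_t>K'\}$ depends only on positions, and has $\Pi$-probability at least $c/\log K'$.

Every proposed step has conditional mean $\mathbb E\bar\rho_t=1$, however its ancestor was chosen. By Markov's inequality, the probability that any of the $KT$ proposed steps has $\bar\rho_t>K'$ is at most $T^{-2}=o(1/\log K')$. The returned trajectory consists of proposed steps, which proves the bound. ∎

## F Proofs of the propositions

**Proof of Proposition 1.** For large $s$, both $q_s$ and $\mathrm{gap}_1$ are bounded below, and $\log L\circ\hat x\ge2c_1$ for some $c_1>0$. The excess risk of $D$ is at least
$$8\int q_s\,\mathrm{gap}_1\,\big(1-\langle u_1(D),u_1(\hat x)\rangle^2\big)\,dx.$$
Hence $\operatorname{vol}\{f\le c_1\}\le C\varepsilon$.

Fix a unit vector $V$ in the Lie algebra of $G_1$, and consider the loops $\tau\mapsto x\exp(\tau V)$ for $0\le\tau\le2\pi$. A continuous choice of $u_1$ changes sign along each loop. So does a continuous choice of $u_1(D)$, because $D$ is homotopic to the identity. Thus $f$ vanishes somewhere on every loop.

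By Markov's inequality, for at least half of the starting points $x$, the loop has length at most $C'\varepsilon<2\pi$ in $\{f\le c_1\}$. On such a loop, $f$ varies by at least $c_1$ within this set. Points with slope below $c_1/(2C'\varepsilon)$ account for at most $c_1/2$ of that variation. Integrating the remainder over $x$ proves the claim. ∎

**Proof of Proposition 2.** We use [11, Theorem 2.1]: for independent, identically distributed pairs $(W_k,f_k)$ with $W_k>0$ and $|f_k|\le1$,
$$\left|\mathbb E\,\frac{\sum_kW_kf_k}{\sum_kW_k}-\frac{\mathbb E[Wf]}{\mathbb EW}\right|\le\frac{12}K\,\frac{\mathbb EW^2}{(\mathbb EW)^2}.$$
For $|\varphi|\le1$, let $R_t=Z_t(\varphi)/Z_t(1)$, with $Z_t$ as in Appendix D. Given the past, $R_{t-1}$ has the form above, with $c\rho_t\le W\le C\rho_t$ and $\mathbb E[Wf]/\mathbb EW=R_t$.

Under the proposal, $\mathbb E\rho_t=1$. Given the ancestor, tangent weights have second moment $e^{h|\tilde g|^2}\le e$, and by Jensen's inequality wrapped weights have no larger second moment. The initial weights are bounded above and below. Hence $|\mathbb ER_{t-1}-\mathbb ER_t|\le C/K$ at each step. Summing from $R_{T+1}=\pi_T\varphi$ to $R_0=\mathbb P_K\varphi$ completes the proof. ∎
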